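# Power-law avalanches without tuning in a network with an anti-Hebbian input synapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the avalanche sizes in the network of Cowan, Neuman and van Drongelen, an excitatory population whose input passes through a quantized anti-Hebbian synapse. We treat one homogeneous population of $N$ neurons with a hard firing threshold, in the limit of slow potentiation. Suppose that the mean-field equations, linearized just above threshold, have eigenvalues $\lambda_+>\lambda_->0$. This is an open condition on the parameters. We prove that an avalanche has exactly $s$ spikes with probability asymptotic to $Cs^{-\lambda_+/\lambda_-}$ throughout the range $1\ll s\ll N$, and that a positive fraction of avalanches have size at least of order $N$. The exponent takes every value above 1, so the mean-field directed percolation value $3/2$ is exceptional. For the infinite network we also describe the end of this phase. When the two eigenvalues coincide, the law is $C/(s\log^2s)$ and infinite avalanches still occur. Once they become complex, all avalanches are finite, with a cutoff that has an essential singularity at the transition.

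## 1. Introduction

Self-organized criticality began with the sand pile of Bak, Tang and Wiesenfeld (1988), where a slow supply of grains produces avalanches of no characteristic size. Gil and Sornette (1996) recast the mechanism as a bistable variable coupled to a driven control variable. Cowan, Neuman and van Drongelen (2012), hereafter CND, proposed a neural counterpart in which the control variable is an input synapse. They gave master equations for the neurons and the synapse, simulated the mean-field hysteresis cycle, and predicted that fluctuations near the switching points are those of directed percolation. They left the noisy coupled system for later study.

In this paper we ask what a single grain does to this sand pile. The synapse gains the one quantum that takes it past threshold, and a neuron fires. How many spikes follow? The synapse changes the input and leaves the recurrent coupling alone, so it cannot tune that coupling to its critical value. One might therefore expect only very small and very large avalanches. We show that an exact power law lies between them.

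### 1.1 The network and its synapse

There are $N$ neurons, of which $n$ are active, and the input synapse holds $m\ge0$ quanta. Each active neuron becomes quiescent at rate $\alpha>0$. Each quiescent neuron fires at rate
$$f\big((an+b(m-m_\theta))/N\big).$$
Here $a>0$ is the recurrent weight, $b/N>0$ is the current supplied by one quantum, and $m_\theta=\lceil\theta N\rceil$, with $\theta>0$, is the threshold. As in section 3 of CND, the synapse gains a quantum at a rate $t^+=\eta_0+\eta_1m$. When $m>0$ it loses one at a rate $t^-=gn$, with $g>0$.

CND do not fix $f$. Avalanches need a silent state, so we take a hard threshold: $f$ vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, is $C^2$ on $[0,\infty)$, and has $f'(0+)=1$. An example is the rectified hyperbolic tangent of Benayoun *et al.* (2010).

### 1.2 Driving the synapse slowly

Let $\eta_0>0$ and $\eta_1\ge 0$ tend to zero at fixed $N$, and put $y=m_\theta-m$. A silent network stays silent until potentiation brings $y$ to $-1$. A neuron then fires, and no further potentiation occurs before the network is silent again. In this limit successive avalanches are independent. Each starts from $(n,y)=(1,-1)$ and makes the transitions
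$$
\begin{aligned}
n&\to n+1 &&\text{at rate } B_N(n,y)=(N-n)f\big((an-by)/N\big),\\
n&\to n-1 &&\text{at rate } \alpha n,\\
y&\to y+1 &&\text{at rate } gn\quad(\text{if } y<m_\theta),
\end{aligned}\tag{1}
$$
until $n=0$. Its *size* $S$ is the number of spikes, including the first. We write $P_N$ for its law. The infinite network has $B_\infty(n,y)=(an-by)_+$ and $m_\theta=\infty$, and there $S=\infty$ is possible.

Put $r=a-\alpha$ and $\epsilon=bg$. Just above threshold the linearized mean-field equations are
$$\dot n=rn-by,\qquad \dot y=gn.\tag{2}$$
For $r>0$ their eigenvalues are
$$\lambda_\pm=\frac r2\big(1\pm\sqrt{1-\gamma}\big),\qquad \gamma=\frac{4bg}{(a-\alpha)^2}.$$
Thus $\gamma$ compares the speed of depression with that of recurrent growth.

### 1.3 The avalanche laws

**Theorem 1.** *Let $r>0$ and $\gamma<1$, and put $\tau=\lambda_+/\lambda_-$. There is a constant $C_1\in(0,\infty)$, depending only on $a,b,g,\alpha$, such that*
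$$P_N(S=s)\sim C_1s^{-\tau}\qquad\text{as } s\to\infty,\ s/N\to0,$$
*the case $N=\infty$ included. Moreover $p=P_\infty(S=\infty)$ lies in $(0,1)$, and $P_N(S>\delta N)\to p$ as $N\to\infty$ for every sufficiently small $\delta>0$.*

**Theorem 2.** *Let $N=\infty$. Fix $a>\alpha$ and $g$, vary $b$, and put $\Omega=\sqrt{\gamma-1}$ for $\gamma\geq1$. There is a constant $C_2\in(0,\infty)$ for which the following hold.*

*(i) At $\gamma=1$, the probability $p_c=P_\infty(S=\infty)$ lies in $(0,1)$, and*
$$P_\infty(S=s)\sim\frac{C_2}{s\log^2s}.$$

*(ii) If $\gamma\downarrow1$ and $s\to\infty$ with $\limsup\Omega\log s<\pi$, then*
$$P_\infty(S=s)\sim\frac{C_2}{s}\left(\frac{\Omega}{\sin(\Omega\log s)}\right)^2 .$$

*(iii) As $\gamma\downarrow1$, the variable $\Omega\log S$ converges in law to the variable that equals $\pi$ with probability $p_c$ and $0$ otherwise.*

**Theorem 3.** *Let $N=\infty$. If $r\le0$, or if $r>0$ and $\gamma>1$, then $P_\infty(S>s)\le Ce^{-cs^{1/5}}$ for some $C,c>0$.*

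A heuristic explains the exponent. Solutions of (2) have the form $n=A_-e^{\lambda_-t}+A_+e^{\lambda_+t}$, with amplitudes set by the early noise. If $A_+>0$ the activity escapes. If $A_+=-\delta$ is small and negative, the activity follows the slow mode and collapses at size about $\delta^{-1/(\tau-1)}$. A positive density for $A_+$ at zero then gives the exponent $\tau$. The proof must establish such a density, resolve single values of $s$, and control the threshold and saturation of $f$.

### 1.4 Directed percolation and other power laws

The mean-field size exponent of directed percolation is $3/2$. In Theorem 1 this value occurs only at $\gamma=24/25$, and $\tau$ covers $(1,\infty)$ as $\gamma$ covers $(0,1)$.

Levina, Herrmann and Geisel (2007) obtained power laws by depressing the recurrent synapses, and Bonachela *et al.* (2010) argued that this mechanism needs tuning. For the excitatory–inhibitory Wilson–Cowan model, Piuvezam *et al.* (2023) found the exponents $3/2$ and $5/4$ at particular transitions. Corral López, Buendía and Muñoz (2022) described an excitable phase, which resembles our regime $\gamma>1$. Power laws away from criticality were reported by Touboul and Destexhe (2017). They also arise whenever exponential growth is stopped at an exponential time (Reed and Hughes 2002), as in the heuristic above.

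The closest rigorous results that we know concern other processes. Bakhtin and Pajor-Gyulai (2018) proved polynomial asymptotics for long stays of a diffusion near an unstable equilibrium. Jiang *et al.* (2016) did so for the last tie in a nonlinear Pólya urn. Both use a local estimate analogous to our Lemma 4. Costa, Maillard and Muraro (2024) found a stability boundary at a collision of eigenvalues for a discrete Hawkes process with inhibition. A ratio of roots and a squared logarithm also appear in the progeny of killed branching random walks (Aïdékon, Hu and Zindy 2013). The scale $e^{\pi/\Omega}$ is the one familiar from merging fixed points (Kaplan *et al.* 2009). We know of no earlier avalanche law for the network (1).

## 2. From the master equation to a backward process

Below, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $N$, and they are uniform in $b$ near the value giving $\gamma=1$. We remove the restriction $y<m_\theta$ from (1), and check in section 4 that this is harmless.

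### 2.1 Changing the clock

Dividing all the rates in (1) by $n$ does not change the sequence of jumps. In the new time $u$, the number of decays $D_u$ is a Poisson process of rate $\alpha$. The synaptic deficit $Y_u$ starts at $-1$ and increases as an independent Poisson process of rate $g$. We call $(D,Y)$ the *environment*.

The activity $X_u$ starts at 1 and falls by one at each jump of $D$. It rises by one at rate $\beta_N(X_u,Y_u)$, where
$$\beta_N(n,y)=B_N(n,y)/n\quad(n\ge1),\qquad \beta_N(n,y)=0\quad(n\le0).$$
The avalanche ends when $X$ reaches 0, after which $X$ can only fall.

For $n\ge1$ let $q_u(n)$ be the probability that $X_u=n$, given the environment. Let $T_s$ be the time of the $s$th jump of $D$. A finite avalanche has as many decays as spikes, so
$$P_N(S=s)=\mathbb E\,q_{T_s-}(1).\tag{3}$$

When $N=\infty$, almost surely $q_v(n)>0$ for all $v>0$ and $n\ge1$. Indeed, $n-1+D_v$ spikes may occur before the first jump of the environment, and none afterwards.

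Fix a large constant $v_0$. Let $L$ be the least integer $L\ge v_0$ such that
$$|D_u-\alpha u|+|Y_u-gu|\le u^{3/5}\qquad\text{for all }u\ge L.\tag{4}$$
Poisson tail bounds give $\mathbb P(L>\ell)\le Ce^{-c\ell^{1/5}}$. In particular $L$ has all moments.

### 2.2 Estimating the rates

Put $z_*=\epsilon/a$ and
$$\psi(z)=\begin{cases}a-\epsilon/z,&z>z_*,\\0,&z\le z_*,\end{cases}\qquad k(z)=\psi'(z)=\frac{\epsilon}{z^2}\mathbf 1_{z>z_*}.$$
Then $0\le k\le K:=a^2/\epsilon$ and $zk(z)\le a$. Also put
$$\kappa_N(n,y)=\beta_N(n,y)-\beta_N(n-1,y).$$

**Lemma 1.** *For $y>0$ and $1\le n\le N$,*
$$\beta_\infty(n,y)=\psi(gn/y),\qquad\kappa_\infty\ge0,\qquad|\beta_N-\beta_\infty|\le Cn/N,\qquad|\kappa_N-\kappa_\infty|\le C/N .$$

*Proof.* The first two statements are immediate. For the others, write $\beta_N=\beta_\infty\chi$, where
$$\chi=(1-n/N)\,f_1\big((an-by)_+/N\big),\qquad f_1(t)=f(t)/t,\quad f_1(0)=1 .$$
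The function $f_1$ is Lipschitz on $[0,a]$. Regarding $n$ as real, we have $|\chi-1|\le Cn/N$ and $|\partial_n\chi|\le C/N$. We also have $\beta_\infty\le a$ and $0\le\partial_n\beta_\infty\le a/n$. Hence $\beta_\infty(\chi-1)$ is $O(n/N)$, with derivative $O(1/N)$. ∎

### 2.3 Reversing the master equation

At a jump of $D$ we have $q_u(n)=q_{u-}(n+1)$. Between jumps the master equation can be arranged as
$$\partial_uq_u(n)=\beta_N(n-1,Y_u)\,[q_u(n-1)-q_u(n)]-\kappa_N(n,Y_u)\,q_u(n).$$
Keep the environment fixed, and let $\hat X$ run *backward* in time from $\hat X_T=n$. It rises by one on crossing a jump of $D$, and falls by one at rate $\beta_N(\hat X_u-1,Y_u)$. It stays in the finite set $\{1,\dots,n+D_T\}$. The Feynman–Kac formula for finite chains gives
$$q_T(n)=\hat{\mathbb E}\left[\exp\Big(-\int_v^T\kappa_N(\hat X_u,Y_u)\,du\Big)\,q_v(\hat X_v)\right],\qquad v\le T.\tag{5}$$
The same formula, and every estimate below, holds for $q_{T-}$ if $\hat X$ starts just before $T$.

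Equation (5) is a local form of the duality of Siegmund (1976). It is useful here because the slow mode, which repels the activity, attracts the backward process.

## 3. Rescaling the activity

### 3.1 The scaling flow

Let $\Phi_\sigma$ be the flow of the globally Lipschitz equation
$$\frac{dz}{d\sigma}=F(z),\qquad F(z)=z+\alpha-\psi(z).$$
Thus $F(z)=z+\alpha$ for $z\le z_*$, and
$$F(z)=\frac{z^2-rz+\epsilon}{z}\qquad(z\ge z_*).\tag{6}$$
When $r>0$ and $\gamma\le1$, the positive zeros of $F$ are $\lambda_\pm$. They exceed $z_*$, since $\lambda_-=\epsilon/\lambda_+$ and $\lambda_+<a$. Note that $k(\lambda_-)=\lambda_+/\lambda_-$.

We compare the ratio of activity to time with this flow on blocks of logarithmic length at most one, as in the pseudotrajectory method of Benaïm (1999).

**Lemma 2.** *Let $L\le w'\le w\le ew'$. Condition on the environment and on the state in which the process enters the block $[w',w]$. Each of the following holds for all $u\in[w',w]$ with probability at least $1-2e^{-cw^{1/5}}$.*

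*(a) For the backward process, provided that it cannot exceed $N$,*
$$\big|\hat X_u/u-\Phi_{\log(w/u)}(\hat X_w/w)\big|\le C\big(w^{-2/5}+(\hat X_w+w)/N\big).$$

*(b) For the forward process with $N=\infty$,*
$$\big|X_u/u-\Phi_{\log(w'/u)}(X_{w'}/w')\big|\le Cw^{-2/5}.$$

*Proof.* The downward jumps of $\hat X$ have bounded intensity. By Bernstein's martingale inequality, their count stays within $w^{3/5}$ of its compensator throughout the block, with the stated probability. Equation (4), Lemma 1 and the bounds on $k$ give
$$\beta_N(n-1,Y_t)=\psi(n/t)+O(t^{-2/5}+n/N).$$
Using (4) also for the upward jumps, we obtain
$$\hat X_u=\hat X_w-\int_u^w\big[\psi(\hat X_t/t)-\alpha\big]dt+O\big(w^{3/5}+w(\hat X_w+w)/N\big).$$
The function $u\,\Phi_{\log(w/u)}(\hat X_w/w)$ solves this equation without the error term. The integrand is $(eK/w)$-Lipschitz in $\hat X_t$, so Gronwall's inequality gives (a). The same argument applied to the upward jumps of $X$ gives (b). ∎

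We call a block *good* if the relevant inequality holds on it.

### 3.2 Following the backward process

Let $r>0$. We treat two cases together.

* **Case A.** The parameter $\gamma<1$ is fixed, $N\le\infty$, and $\lambda=\lambda_-$.
* **Case B.** The parameter $\gamma\ge1$ is close to 1, $N=\infty$, $\lambda=r/2$, and we set $\tau=1$.

Since $F'=1-k$, we can choose $h>0$ so that $[\lambda-2h,\lambda+2h]$ lies to the right of $z_*$ and, on this interval,
$$F'\le-c_0\ \text{ in case A},\qquad F'\le1/10\ \text{ in case B},\tag{7}$$
for some $c_0\in(0,1)$. Define the window
$$I_u=\{n:\ |n/u-\lambda|\le u^{-1/3}\}.$$

We use two kinds of starting point at time $T$, each with a reference path $z(\sigma)$. For $n=1$ we take $z(\sigma)=\Phi_\sigma(0)$. For $n\in I_T$, which we use only when $\gamma\le1$, we take $z(\sigma)=\lambda$.

We assume that $z(\log T)\le\lambda+h$, which is automatic when $\gamma\le1$. Since $F\ge c$ on $[0,\lambda-h]$, there is a constant $\sigma_0$ such that $|z(\sigma)-\lambda|\le h$ for $\sigma_0\le\sigma\le\log T$.

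For $1\le v\le T$ put
$$J(T,v)=\exp\Big(-\int_0^{\log(T/v)}k(z(\sigma))\,d\sigma\Big).$$
For the constant path, $J(T,v)=(v/T)^\tau$. For the other path, $k=1-F'$ and $F(0)=\alpha$ give
$$J(T,v)=\frac{v}{\alpha T}\,F\big(z(\log(T/v))\big).\tag{8}$$

**Lemma 3.** *Let $L\le v\le T$, and let $\rho=T/N$ be sufficiently small. There is an event $G$, with $\hat{\mathbb P}(G^c)\le Ce^{-cv^{1/5}}$, on which for all $u=Te^{-\sigma}\in[v,T]$*
$$|\hat X_u/u-z(\sigma)|\le R(\sigma):=C\big(u^{-2/5}+T^{-1/3}e^{\sigma/10}+\rho e^{-c_0\sigma}\big).\tag{9}$$
*Moreover*
$$\frac{q_T(n)}{J(T,v)}=\big(1+O(v^{-1/3}+\rho)\big)\,\hat{\mathbb E}\big[q_v(\hat X_v);G\big]+O\big(e^{-cv^{1/5}}\big),\tag{10}$$
*and the last term is nonnegative.*

*Proof.* We have $\hat X_u\le n+D_T\le CT\le N$, so Lemmas 1 and 2 apply. Divide $[v,T]$ into blocks at the times $u_j=Te^{-j}$, cutting the last block at $v$. Let $G$ be the event that all blocks are good. Lemma 2 gives the bound on $\hat{\mathbb P}(G^c)$.

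*The path.* Let $\Delta_j=|\hat X_{u_j}/u_j-z(j)|$, so that $\Delta_0\le T^{-1/3}$. If $\Delta_j\le h/2$ and block $j$ is good, then
$$\Delta_{j+1}\le\Lambda_j\Delta_j+C(u_j^{-2/5}+\rho e^{-j}).$$
Here $\Lambda_j\le C$ for $j<\sigma_0$. For larger $j$, (7) allows $\Lambda_j=e^{-c_0}$ in case A and $\Lambda_j=e^{1/10}$ in case B, where $\rho=0$.

Since $u_i^{-2/5}=u_j^{-2/5}e^{-2(j-i)/5}$, summing the geometric series gives (9) at the times $u_j$. Lemma 2 then gives it inside the blocks. We have $R(\sigma)\le C(u^{-1/3}+\rho)$. So the condition $\Delta_j\le h/2$ persists if $v_0$ is large and $\rho$ is small. This argument proves (9) down to the beginning of the first bad block, if there is one.

*The weight.* By Lemma 1,
$$u\,\kappa_\infty(\hat X_u,Y_u)=\frac{gu}{Y_u}\int_0^1k\Big(\frac{g(\hat X_u-t)}{Y_u}\Big)dt .$$
This is bounded. While (9) holds, the argument of $k$ is within $CR(\sigma)$ of $z(\sigma)$. The function $k$ is Lipschitz on each side of $z_*$, so
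$$u\,\kappa_\infty(\hat X_u,Y_u)=k(z(\sigma))+O(R(\sigma))\tag{11}$$
unless $|z(\sigma)-z_*|\le CR(\sigma)$.

The exception can occur only for $\sigma\le\sigma_0$, while $z$ crosses $z_*$ at speed at least $c$. It therefore occupies a set of $\sigma$ of measure $O(T^{-1/3}+\rho)$. Also $\int_0^\sigma R\le C(u^{-1/3}+\rho)$, and replacing $\kappa_\infty$ by $\kappa_N$ changes the exponent in (5) by $O(\rho)$. Thus, as long as the blocks are good,
$$\exp\Big(-\int_u^T\kappa_N(\hat X_t,Y_t)\,dt\Big)=J(T,u)\big(1+O(u^{-1/3}+\rho)\big).\tag{12}$$
Taking $u=v$ gives the first term of (10).

*The bad blocks.* Suppose that block $j$ is the first bad one. By (12) and the bound $\kappa_N\ge-C/N$, the whole weight in (5) is at most
$$CJ(T,u_j)\le C(u_j/v)^KJ(T,v).$$
Since $q_v\le1$, the contribution of $G^c$ to (10) is at most
$$C\sum_{j:\,u_j\ge v}(u_j/v)^Ke^{-cu_j^{1/5}},$$
which has the required form. ∎

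### 3.3 Forgetting the starting point

**Lemma 4.** *Let $N=\infty$, $r>0$ and $\gamma\le1$. For almost every environment there is a number $\Gamma\in(0,\infty)$ such that*
$$\max_{n\in I_u}|u^\tau q_u(n)-\Gamma|\to0\qquad(u\to\infty).$$

*Proof.* Let $M_u^-$ and $M_u^+$ be the minimum and maximum of $u^\tau q_u$ on $I_u$. Fix $v\ge L$, start from $n\in I_T$, and let $T\to\infty$. On $G$, equation (9) gives
$$|\hat X_v/v-\lambda|\le Cv^{-2/5}+o(1),$$
so $\hat X_v\in I_v$ for large $T$. Hence (10) provides deterministic numbers $\xi_v\to0$ such that
$$(1-\xi_v)M_v^-\le\liminf_TM_T^-\le\limsup_TM_T^+\le(1+\xi_v)M_v^++\xi_v.\tag{13}$$
Let $v\to\infty$ along a sequence realizing $\liminf M_v^+$. This shows that $M_T^+$ has a finite limit $\Gamma$. The limit is positive because $M_v^->0$, by section 2.1.

It remains to show that $M_T^+-M_T^-\to0$. Start two backward processes $\hat X\le\hat X'$ in $I_T$. They make the same upward jumps. Let both fall at rate $\beta_\infty(\hat X-1,Y_u)$, and let $\hat X'$ alone fall at the additional rate
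$$\beta_\infty(\hat X'-1,Y_u)-\beta_\infty(\hat X-1,Y_u)=\sum_{i=\hat X}^{\hat X'-1}\kappa_\infty(i,Y_u)\ge0 .$$
This coupling preserves the order, and the gap $H=\hat X'-\hat X$ never increases as time runs backward.

While both paths satisfy (9), the calculation giving (11) shows that each summand is at least $\tau/u-Cu^{-4/3}$. Therefore
$$H_u\exp\int_u^T\big(\tau/t-Ct^{-4/3}\big)\,dt,$$
stopped when either path violates (9), is a supermartingale in backward time. Writing $G'$ for the good event of $\hat X'$, we obtain
$$\hat{\mathbb P}(H_v\ge1,\ G\cap G')\le CT^{2/3}(v/T)^\tau .$$
This tends to zero as $T\to\infty$, because $\tau\ge1$.

The expectations in (10) for the two starting points thus differ by at most $Ce^{-cv^{1/5}}+o(1)$. After enlarging $\xi_v$, we get
$$\limsup_T\,(M_T^+-M_T^-)\le\xi_v(1+M_v^+).$$
Now let $v\to\infty$. ∎

## 4. Combining the estimates

All three size laws follow from one formula.

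**Proposition 5.** *Let $s\to\infty$. In case A suppose that $s/N\to0$. In case B suppose that $\gamma\to1$, with $\gamma=1$ allowed, and that $\limsup\Omega\log s<\pi$. Then*
$$P_N(S=s)\sim\mathbb E[\Gamma]\;\frac{F\big(\Phi_{\log(s/\alpha)}(0)\big)}{s}.\tag{14}$$
*Here $\Gamma$ belongs to the limiting infinite network, and $0<\mathbb E\Gamma<\infty$.*

*Proof.* The environment depends on neither $N$ nor $b$, so we use the same one along the whole sequence. Put $T=T_s$ and $z(\sigma)=\Phi_\sigma(0)$. Almost surely $T\sim s/\alpha$. By the appendix, $z(\sigma)\to\lambda$ whenever $\sigma=\log s+O(1)$. In particular, Lemma 3 eventually applies with $n=1$.

Fix the environment and $v\ge L$. Then:

1. $J(T,v)/J(T,1)\to v^\tau$, since this ratio is the exponential of the integral of $k(z(\sigma))$ over $[\log T-\log v,\log T]$.
2. On $G$ we eventually have $\hat X_v\in I_v$, by (9).
3. On $I_v$, the function $q_v$ converges to that of the limiting network. It is determined by finitely many linear equations whose coefficients converge.

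By (10), every limit point of $q_{T-}(1)/J(T,1)$ lies between the outer terms of (13). Lemma 4 lets us send $v\to\infty$. Since $|\log J(T,1)-\log J(T',1)|\le K|\log(T/T')|$, we conclude that
$$q_{T_s-}(1)/J(s/\alpha,1)\to\Gamma\qquad\text{almost surely.}\tag{15}$$

We next average over the environment. For large $s$, on the event $L\le s^{1/2}$, equation (4) gives $T=s/\alpha+O(s^{3/5})$. Lemma 3 with $v=L$ then gives
$$q_{T-}(1)\le CJ(T,L)\le CL^KJ(s/\alpha,1),$$
and $L^K$ is integrable. The event $L>s^{1/2}$ has probability at most $Ce^{-cs^{1/10}}$. This is negligible compared with $J(s/\alpha,1)\ge(s/\alpha)^{-K}$. Dominated convergence in (3), together with (8) and (15), proves (14) and shows that $\mathbb E\Gamma<\infty$.

Finally, restoring the restriction $y<m_\theta$ changes $P_N(S=s)$ by at most $\mathbb P(Y_{T_s}\ge m_\theta)$. On the event $L\le s^{1/2}$ we have $Y_{T_s}=O(s)=o(N)$, so this error is negligible too. ∎

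Substituting (A.1) and (A.3) into (14) gives the size laws in Theorem 1 and Theorem 2(i), (ii), with
$$C_1=A\alpha^{\tau-1}\,\mathbb E\Gamma,\qquad C_2=\tfrac12r\,\mathbb E\Gamma .$$

## 5. Large avalanches

In sections 5.1 and 5.2 we take $N=\infty$ and follow the forward process. We put $u_j=ve^j$ and $Z_j=X_{u_j}/u_j$.

### 5.1 Survival

Let $r>0$ and $\gamma\le1$, and put $\lambda=\lambda_-$. By (6), $F(z)\le(z-\lambda)^2/\lambda$ for $z\ge\lambda$. Hence, for $d>0$,
$$\Phi_{-1}(\lambda+d)\ge\lambda+d-d^2/\lambda .$$
Suppose that $Z_j\ge\lambda+u_j^{-1/5}$ and that the next block is good. The flow preserves order, so for large $v$
$$Z_{j+1}\ge\lambda+u_j^{-1/5}-Cu_j^{-2/5}\ge\lambda+u_{j+1}^{-1/5}.$$

Given the environment, choose $v\ge L$ so large that all blocks are good with probability at least $1/2$, whatever the value of $X_v$. By section 2.1, the event $Z_0\ge\lambda+1$ has positive probability. When both events occur, $X$ never reaches zero. Thus $P_\infty(S=\infty)>0$. This probability is less than one because $P_\infty(S=1)>0$.

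### 5.2 Extinction

Let $r<2\sqrt\epsilon$, which is the hypothesis of Theorem 3. On $[-\alpha/2,\infty)$ we have
$$F\ge F_*:=\min(\alpha/2,\ 2\sqrt\epsilon-r)>0 .$$
The function $\Theta(z)=\int_0^zdz'/F(z')$ is therefore $F_*^{-1}$-Lipschitz there. It satisfies $\Theta(\Phi_{-1}z)=\Theta(z)-1$ for $z>0$.

Fix a constant $\bar a>a+b$. Since $\beta_\infty\le a+b$, the following hold outside an event of probability $Ce^{-cv^{1/5}}$: $L\le v$, $Z_0\le\bar a$, and all blocks are good.

Take $v\ge CF_*^{-5/2}$, so that the errors in Lemma 2(b), summed over all blocks, total at most $F_*$. As long as $Z_j>0$, we then have
$$0<\Theta(Z_j)\le\Theta(\bar a)-j+1 .$$
The avalanche thus ends by time $ve^{\Theta(\bar a)+2}$. Counting decays with (4), we find
$$P_\infty\big(S>Cve^{\Theta(\bar a)}\big)\le Ce^{-cv^{1/5}}\qquad(v\ge CF_*^{-5/2}).\tag{16}$$
At fixed parameters this is Theorem 3.

### 5.3 Locating the remaining probability

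For each fixed $s$, equation (3) and bounded convergence show that $P_N(S=s)\to P_\infty(S=s)$. The error from the restriction $y<m_\theta$ again tends to zero. In the same way, $P_\infty(S=s)$ is continuous in $b$.

In case A, the size law supplies $s_0$ and $\delta_0>0$ such that
$$P_N(S=s)\le2C_1s^{-\tau}\qquad\text{for } s_0\le s\le\delta_0N .$$
This bound is summable in $s$. By dominated convergence, $P_N(S\le\delta N)\to1-p$ for $0<\delta\le\delta_0$. This completes Theorem 1.

In case B, fix $\vartheta\in(0,\pi)$. Theorem 2(ii) gives $P_\infty(S=s)\le C/(s\log^2s)$ for $s_0\le s\le e^{\vartheta/\Omega}$ and small $\Omega$. Dominated convergence now gives
$$P_\infty(\Omega\log S\le\vartheta)\to1-p_c .$$
For the upper bound, note that $F_*$ is of order $\Omega^2$, and that $\Theta(\bar a)=\pi/\Omega+O(1)$ by the appendix. Taking $v=\Omega^{-6}$ in (16) shows that $P_\infty(\Omega\log S>\vartheta)\to0$ for every $\vartheta>\pi$. This completes Theorem 2. ∎

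## 6. Conclusion

With a hard threshold and slow potentiation, the homogeneous CND network produces scale-free avalanche sizes on an open set of parameters. The synapse returns the network to threshold after every avalanche, and the exponent is the ratio of the two growth rates found there. These avalanches coexist with system-wide events. In the infinite network, faster depression lowers the exponent to 1. The probability of an infinite avalanche then drops discontinuously to zero, and such avalanches are replaced by finite ones of size $\exp((\pi+o(1))/\sqrt{\gamma-1})$.

We have not treated spatially extended networks, firing functions without a threshold, or potentiation during an avalanche. Nor have we studied durations. Equation (2) suggests that they grow only logarithmically with size, which would distinguish this power law from a critical one in data.

## Appendix. Integrating the scaling flow

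Let $z(\sigma)=\Phi_\sigma(0)$.

**Distinct eigenvalues.** In case A, $z(\sigma)$ increases to the simple zero $\lambda_-$ of $F$, and does so exponentially fast. We have $F'(\lambda_-)=1-\tau$ and
$$F(z(\sigma))=\alpha\exp\int_0^\sigma F'(z(\sigma'))\,d\sigma' .$$
Hence, for some $A\in(0,\infty)$,
$$F(z(\sigma))\sim Ae^{-(\tau-1)\sigma}.\tag{A.1}$$

**Merging eigenvalues.** In case B, $\epsilon=\lambda^2(1+\Omega^2)$. For $z\ge z_*$ introduce $t\in(0,\pi/\Omega)$ and $\zeta$ by
$$z=\lambda(1-\Omega\cot\Omega t),\qquad \zeta=\frac{\Omega}{\sin\Omega t}.$$
At $\Omega=0$ these read $z=\lambda(1-1/t)$ and $\zeta=1/t$. Then
$$F=\lambda^2\zeta^2/z,\qquad dz=\lambda\zeta^2\,dt,\qquad|z-\lambda|\le\lambda\zeta .$$
Therefore $d\sigma=dz/F=(1-\Omega\cot\Omega t)\,dt$. At $z=z_*$ the quantities $\sigma$, $t$ and $\log\zeta$ are bounded uniformly for small $\Omega$, so
$$\sigma=t+\log\zeta+O(1).\tag{A.2}$$

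For $\Omega>0$, at $z=\bar a$ we have $t=\pi/\Omega+O(1)$ and $\log\zeta=O(1)$. This gives $\Theta(\bar a)=\pi/\Omega+O(1)$, as used in section 5.3.

For $z_*\le z\le\bar a$ we have $1/t\le\zeta\le C$, so (A.2) gives $\sigma=t+O(\log(2+t))$. Now let $\sigma\to\infty$ and $\Omega\to0$ with $\limsup\Omega\sigma<\pi$. Eventually $z(\sigma)<\bar a$, so $t\sim\sigma$ and $\zeta\sim\Omega/\sin\Omega\sigma\to0$. It follows that $z(\sigma)\to\lambda$ and
$$F(z(\sigma))\sim\lambda\left(\frac{\Omega}{\sin\Omega\sigma}\right)^2,\tag{A.3}$$
where the right side means $\lambda/\sigma^2$ if $\Omega=0$. Replacing $\sigma=\log(s/\alpha)$ by $\log s$ does not affect this equivalence.
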